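# A Short Proof of the Cook–Hartmann Lower Bounds for Branch and Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook and Hartmann showed that the branch and cut method for the traveling salesman problem needs exponential time on certain $\{0,1,2\}$-valued distances, even when it is given clique-tree inequalities, integer rounding, and the optimal value. This note gives a short, self-contained proof. For $N$ cities, the proof also raises their lower bound from $\Omega(2^{N/72}/N^2)$ to $\Omega(2^{N/12}/N^3)$.

*Key words and phrases.* Traveling salesman problem, branch and cut, clique-tree inequality, 2-factor.

## Results

Cook and Hartmann [2] proved two lower bounds for branch and cut on the complete graph $K_{8n}$. The method needs $\Omega(2^{n/2}/n^2)$ operations with a separation oracle for the subtour polytope, and $\Omega(2^{n/9}/n^2)$ with one for the clique-tree polytope. Their proof uses graphs related to hypohamiltonian graphs, brings the branching tree into a normal form, and appeals to a result of Chvátal, Cook, and Hartmann [1, (8.13)] on cutting-plane derivations of clique-tree inequalities. Here we use a ring of triangles, leave the tree as it is, and treat clique-tree inequalities by a parity count. The only outside results needed are Farkas' lemma and Carathéodory's theorem.

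From [1] and [2] we keep the use of 2-factors with two circuits, the appeal to Carathéodory's theorem, and the plan of limiting how many subtour constraints one clique-tree inequality can replace. Counting indispensable constraints over a whole branching tree is an idea of Dadush and Tiwari [4]; see also Dey, Dubey, and Molinaro [5], who give an exponential bound for general branch and bound on the subtour relaxation. Kaibel and Weltge [7] use 2-factors with two circuits to bound the size of integer formulations, and Vercesi and Buchanan [9] study how many subtour constraints a given instance needs. The parity count adapts the familiar validity proof for comb inequalities. Related validity results for 2-factors without short circuits are due to Cunningham and Wang [3].

Let $K_N=(V,E)$ with $N\ge 9$, and put $k=\lfloor N/3\rfloor-1$. Choose distinct nodes $u_i,v_i,w_i$ for $i=1,\dots,k$, and let $W=V\setminus\{u_1,v_1,\dots,u_k,v_k\}$. Thus $W$ consists of $w_1,\dots,w_k$ and at least three further nodes. With $u_{k+1}=u_1$, define the distances

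$$
d_e=\begin{cases}
0 & \text{if } e=v_iu_{i+1} \text{ for some } i,\\
1 & \text{if } e \text{ lies in a triangle } u_iv_iw_i \text{ or has both ends in } W,\\
2 & \text{otherwise.}
\end{cases}
$$

The length $l$ of a shortest hamiltonian circuit satisfies $l\ge N-k+1$. Indeed, a hamiltonian circuit of length at most $N-k$ would use all $k$ edges of length $0$ and no edge of length $2$. Its second edge at $u_i$ and its second edge at $v_i$ would then lie in the triangle $u_iv_iw_i$, so it would contain either the edge $u_iv_i$ or the path $u_iw_iv_i$. These pieces and the edges of length $0$ close up into a circuit on at most $3k<N$ nodes, a contradiction.

On the other hand, many 2-factors (spanning unions of disjoint circuits) have length $N-k$. Given $J\subseteq\{1,\dots,k\}$, take the circuit $u_1v_1u_2v_2\cdots u_kv_k$ and insert $w_i$ between $u_i$ and $v_i$ for each $i\in J$. Add a second circuit through the unused nodes of $W$, in any fixed order. The incidence vector $x^J$ of this 2-factor satisfies

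$$d^{\mathrm T}x^J=N-k\le l-1 .$$

We write $x(\delta(S))$ for the sum of $x_e$ over the edges with exactly one end in $S$. For a 2-factor this number is always even. Moreover,

$(*)$ *if $\emptyset\ne S\subsetneq V$, then $x^J(\delta(S))=0$ for at most one $J$.*

This is because $S$ and $V\setminus S$ must be the node sets of the two circuits, and the one containing $u_1$ determines $J$.

Next we describe the branch and cut method of Padberg and Rinaldi [8], regarding a run as a proof in the manner of [2]. Given the upper bound $l$, the method has to show that no hamiltonian circuit satisfies

$$
x(\delta(v))=2\quad(v\in V),\qquad 0\le x_e\le 1\quad(e\in E),\qquad d^{\mathrm T}x\le l-1. \tag{1}
$$

An oracle gives access to a family $\mathcal C$ of further inequalities, such as the subtour constraints

$$
x(\delta(S))\ge 2\qquad(S\subseteq V,\ 2\le |S|\le N-2). \tag{2}
$$

We write all inequalities in the form $a^{\mathrm T}x\ge\beta$, and equations as pairs of inequalities.

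A *branch and cut proof from $\mathcal C$* is a finite rooted tree of subproblems obeying the following rules.

- Each subproblem that is not a leaf has two children. They receive the branching inequalities $\pi^{\mathrm T}x\le\pi_0$ and $\pi^{\mathrm T}x\ge\pi_0+1$, respectively, for some integral $\pi$ and $\pi_0$. Branching on a variable is a special case.
- Each subproblem carries a finite sequence of *steps*. A step derives an inequality by taking a nonnegative combination of available inequalities; if the resulting coefficients are integral, it may round up the right-hand side. The available inequalities are (1), all of $\mathcal C$, and the branching and derived inequalities that occur earlier on the path from the root.
- The last step at each leaf derives $0\ge1$.

The *length* of the proof is its total number of steps.

A rounding cut takes one step. By Farkas' lemma, so does any inequality valid for the polytope that the oracle separates, and so does discarding a subproblem whose linear program is infeasible or has value greater than $l-1$. Fixing a variable by its reduced cost is also one step, since $d^{\mathrm T}x\le l-1$ is available. A lower bound on length is therefore a lower bound on the number of operations in the sense of [2].

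**Theorem 1.** *For $N\ge9$ and the $\{0,1,2\}$-valued distances $d$ above, every branch and cut proof from the subtour constraints has length at least $2^{N/3}/(4N^2)$.*

**Proof.** Consider a proof of length $L$ from an arbitrary family $\mathcal C$. By Carathéodory's theorem, a nonnegative combination of vectors in $\mathbb R^{|E|+1}$ is a nonnegative combination of at most $|E|+1\le N^2$ of them. So we may assume that each step uses at most $N^2$ inequalities, and hence that the whole proof uses at most $LN^2$ members of $\mathcal C$.

Each $x^J$ violates one of these members. Suppose that some $x^J$ does not. Being integral, it satisfies all the branching inequalities on some path from the root to a leaf. It also satisfies (1). Nonnegative combinations and rounding preserve validity at an integral point, so $x^J$ satisfies every inequality derived on this path. But the last of these is $0\ge1$.

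It follows that if each member of $\mathcal C$ is violated by at most $q$ of the $2^k$ vectors $x^J$, then

$$
L\ \ge\ \frac{2^k}{qN^2}\ \ge\ \frac{2^{N/3}}{4qN^2}. \tag{3}
$$

A 2-factor violates (2) only if $x(\delta(S))=0$, so for the subtour constraints $(*)$ allows us to take $q=1$. $\square$

We turn to the clique trees of Grötschel and Pulleyblank [6]. A *clique tree* consists of subsets of $V$, called *handles* and *teeth*, with these properties:

- the handles are pairwise disjoint, and so are the teeth;
- each tooth has between $2$ and $N-2$ nodes, at least one of which lies in no handle;
- each handle meets an odd number of teeth, and at least three;
- the intersection graph of the handles and teeth is a tree.

Let $r(H)$ be the number of teeth meeting the handle $H$, and $r(T)$ the number of handles meeting the tooth $T$. Written in terms of cuts by means of the degree equations, the *clique-tree inequality* is

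$$
\sum_H x(\delta(H))+\sum_T x(\delta(T))\ \ge\ \sum_H\bigl(r(H)+1\bigr)+2t, \tag{4}
$$

where $t$ is the number of teeth. (With $h$ handles, the right-hand side equals $2h+3t-1$.) A single tooth gives a subtour constraint, and a clique tree with one handle gives a comb inequality.

**Theorem 2.** *For $N\ge9$ and the same distances $d$, every branch and cut proof from the clique-tree inequalities has length at least $2^{N/12}/(4N^3)$.*

**Proof.** By (3), it suffices to show that a given inequality (4) is violated by at most $N2^{N/4}$ of the vectors $x^J$. The handles divide each tooth $T$ into $r(T)+1$ nonempty *cells*: its intersections with the handles that meet it, and the set of its nodes in no handle. Call a nonempty union of cells of a single tooth a *block*. Blocks are proper subsets of $V$, so by $(*)$ we need only prove the following two statements.

(i) *There are at most $N2^{N/4}$ blocks.*

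(ii) *A 2-factor $x$ with $x(\delta(S))>0$ for every block $S$ satisfies (4).*

For (i), fix a tooth $T$. Each handle meeting $T$ meets at least two other teeth, and no tooth arises twice in this way, since the intersection graph is a tree. This gives $2r(T)$ disjoint teeth with at least two nodes each, so $r(T)\le N/4$. Hence each of the at most $N/2$ teeth contains at most $2^{N/4+1}$ blocks.

For (ii), call an intersecting pair $(H,T)$ *broken* if no edge of the 2-factor joins $T\cap H$ to $T\setminus H$. Let $b(H)$ and $b(T)$ be the numbers of broken pairs involving $H$ and $T$, respectively.

A tooth $T$ is partitioned into $b(T)+1$ blocks, namely the cells $T\cap H$ of its broken pairs and the rest of $T$. No edge of the 2-factor joins two of these blocks. The number of its edges leaving each block is positive and even. Therefore

$$
x(\delta(T))\ge 2+2b(T). \tag{5}
$$

For a handle $H$, each unbroken pair $(H,T)$ supplies an edge of the 2-factor that leaves $H$ and has both ends in $T$. These edges are distinct because the teeth are disjoint, so $x(\delta(H))\ge r(H)-b(H)\ge r(H)-2b(H)$. The first of these three numbers is even and the last is odd. Therefore

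$$
x(\delta(H))\ge r(H)+1-2b(H). \tag{6}
$$

Now add (5) over all teeth and (6) over all handles. Since $\sum_T b(T)=\sum_H b(H)$, the result is (4). $\square$

For $N=8n$, Theorems 1 and 2 give the bounds $\Omega(2^{8n/3}/n^2)$ and $\Omega(2^{2n/3}/n^3)$. These imply Theorems 1 and 2 of [2], respectively.
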